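# How Many Hurdles? Identification between Monotonicity and Unrestricted Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Failures of monotonicity in instrumental variable models are often explained by a double hurdle, in which treatment requires passing two latent thresholds. The analysis then proceeds with no restriction on selection. This paper asks how many hurdles it takes for the explanation and the analysis to agree. With $K$ instrument values and $m$ outcome values, the answer is exactly $\min\{K,m^2\}$. We show that the double hurdle model implies a traveling salesman inequality in the pairwise shares of defiers. It can also point identify the average treatment effect (ATE) when almost nobody is treated in any arm. Our main result is a dichotomy. With one hurdle or at least $m^2$, the model can be checked in polynomial time and, unless refuted, never narrows the bounds on the ATE. With every number in between, checking it is NP-complete, and the identified set can shrink to a point or become disconnected. We draw the consequences for misspecification robust bounds.

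**Keywords:** Instrumental variable, monotonicity, double hurdle model, partial identification, computational complexity.

## 1 Introduction

A researcher whose model is refuted must decide how much of it to give up. Kédagni, Wu, and Cui (2024), hereafter KWC, study this decision for the assumptions of Imbens and Angrist (1994) with a binary instrument. One of their remedies discards monotonicity and keeps random assignment and exclusion. They motivate and illustrate it with the double hurdle model
$$D=1\{V_1<Q_1(Z),\ V_2<Q_2(Z)\}.$$
Monotonicity is the same model with one hurdle (Vytlacil, 2002). Their motivation thus adds one hurdle, whereas their remedy removes all structure from selection. With a binary instrument the two coincide. KWC leave multivalued instruments, such as judge assignments, for future work. Do the two still coincide there? If not, how many hurdles are needed, and what happens with fewer?

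Earlier work takes the number of thresholds as given. Poirier (1980) studies a parametric double hurdle. Lee and Salanié (2018) identify marginal treatment effects with continuous instruments. Kamat, Norris, and Pecenco (2026) allow discrete instruments and compute bounds when the selection primitives are identified up to a finite-dimensional parameter. Ura and Zhang (2024) allow multidimensional heterogeneity without a threshold structure. We keep the hurdle structure, leave the thresholds and the latent distribution unrestricted, and vary the number $k$ of hurdles.

We obtain three results. First, $\min\{K,m^2\}$ hurdles reproduce everything that random assignment and exclusion allow, and no smaller number does. For a binary outcome, four hurdles suffice for any number of judges, and three do not. Second, the double hurdle model requires a tour of the instrument values of length at most one, where distance is KWC's lower bound on the share of defiers. Third, for $2\le k<m^2$, and only then, the model can narrow the identified set for the ATE or disconnect it. Checking the model is NP-complete in this range and polynomial outside it. This gives a formal argument for KWC's choice to drop monotonicity entirely.

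Section 2 sets up the model. Sections 3, 4, and 5 treat many hurdles, two hurdles, and the general case. Section 6 turns to misspecification robust bounds, and Section 7 concludes. Proofs of the main results are in the appendix.

## 2 Analytical framework

The treatment $D$ is binary. The instrument $Z$ takes $K\ge2$ values, called *arms*, in a finite set $\mathcal Z$, each with positive probability. Potential treatments are $D_z$ and potential outcomes are $Y_{dz}$, with $D=D_Z$ and $Y=Y_{DZ}$. Potential outcomes lie in a known compact set $\mathcal Y\subset\mathbb R$ with $m\in\{2,3,\dots,\infty\}$ elements. We normalize $\min\mathcal Y=0$ and $\max\mathcal Y=1$.

The data are $P=(P_z)_{z\in\mathcal Z}$, where $P_z$ is the law of $(Y,D)$ given $Z=z$. Write $p(z)=\mathbb P(D=1\mid Z=z)$. Let $f_d(\cdot\mid z)$ be the density of $\mathbb P(Y\in\cdot\,,D=d\mid Z=z)$ with respect to a dominating measure $\mu$. A *control arm* has $p(z)=0$.

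**Assumption 1 (Random assignment, RA).** $Z$ is independent of the vector of all latent variables.

**Assumption 2 (Exclusion restriction, ER).** $Y_{dz}=Y_d$ for all $d$ and $z$.

**Assumption 3 ($k$ hurdles).** There are latent variables $V_1,\dots,V_k$ and functions $Q_1,\dots,Q_k$ such that
$$D_z=1\{V_j<Q_j(z)\text{ for all }j\le k\}.$$

Let $H_k$ denote Assumptions 1–3. In KWC's notation, $A_2=\{RA,ER\}$, and $A_1$ adds monotonicity. Then $A_1=H_1$, and
$$H_1\Rightarrow H_2\Rightarrow\cdots\Rightarrow A_2 .$$
The parameter of interest is $\theta=\mathbb E[Y_1-Y_0]$, with identified set $\Theta_I(\cdot)$. A set of assumptions is *data-consistent* if some latent distribution satisfying it generates $P$. The *hurdle number* $h(P)$ is the least $k$ for which $H_k$ is data-consistent.

A *cell* is a value $c=(c_0,c_1)$ of $(Y_0,Y_1)$, and $E_c$ is the corresponding event. Let $U_z=\{D_z=0\}$. Inclusions between events hold up to null sets.

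**Lemma 1.**

(a) *Assumption 3 holds if and only if $U_z=\bigcup_{j\le k}F_j(z)$ for latent events such that, for each $j$, the family $\{F_j(z)\}_{z\in\mathcal Z}$ is nested. One may take $V_j\in\{0,\dots,K\}$ and $Q_j(z)\in\{1,\dots,K\}$.*

(b) *Under Assumption 3, any $k+1$ arms include one whose set $U_z$ is contained in the union of the other $k$ sets.*

*Proof.* (a) Given $(V,Q)$, let $F_j(z)=\{V_j\ge Q_j(z)\}$, the event of failing hurdle $j$. Conversely, let $V_j$ count the arms $z'$ for which $F_j(z')$ occurs, and let $Q_j(z)=\#\{z':F_j(z')\supseteq F_j(z)\}$. Nestedness gives $F_j(z)=\{V_j\ge Q_j(z)\}$.

(b) For each $j$, pick one of the $k+1$ arms at which $F_j$ is largest. An arm that is never picked has the stated property. ∎

Adding independent uniform noise on $(0,1)$ to the integer $V_j$ changes no treatment, so requiring continuous $V$ would affect nothing below.

In order theory, the least $k$ in Lemma 1(a) is the Ferrers dimension of the relation between individuals and arms (Cogis, 1982; Doignon, Ducamp, and Falmagne, 1984). In that literature the relation is given. Here it is latent, because each individual is seen in only one arm.

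## 3 Identification under many hurdles

**Theorem 1 (Number of hurdles).** *Let $k^*=\min\{K,m^2\}$.*

(a) *If $k\ge k^*$, every law of $(Y_0,Y_1,D,Z)$ that is possible under $A_2$ is possible under $H_k$. In particular, $\Theta_I(H_k)=\Theta_I(A_2)$ for every $P$.*

(b) *If $k<k^*$, some $P$ is consistent with $A_2$ but refutes $H_k$. For finite $m$, there is a nonempty open set of such $P$.*

*Proof.* See Appendix A. ∎

For $K=2$, the proof preserves the whole latent distribution. The double hurdle therefore adds nothing to $A_2$ in KWC's setting. It has additional testable content as soon as $K=3$, even with a binary outcome. For a continuous outcome, no fixed number of hurdles suffices for all designs.

Part (a) uses the familiar fact that the dependence among the $D_z$ given $(Y_0,Y_1)$ is invisible in the data (Richardson and Robins, 2014; Kolesár, Montiel Olea, and Roth, 2025). Part (b) makes the data force the standard example of Dushnik and Miller (1941).

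The worst case involves very different arms. When there are many similar arms, the number is smaller and can also be found exactly.

**Proposition 1 (Many similar arms).** *Let $m<\infty$. Every strictly positive distribution on $\mathcal Y\times\{0,1\}$ has an open neighborhood $\mathcal N$ such that $h(P)\le 2m-1$ whenever all $P_z\in\mathcal N$. If $P_1,P_2,\ldots\in\mathcal N$ are dense in some nonempty open set, then $h(P_1,\dots,P_K)=2m-1$ for all large $K$.*

*Proof.* See Appendix A. ∎

For example, take a binary outcome and draw the judges' distributions independently from a continuous density on $\mathcal N$. Almost surely the hurdle number is eventually three, however concentrated that density is.

## 4 Identification under two hurdles

For two arms, define
$$\ell(z,z')=\max\Big\{\int\big(f_1(y|z)-f_1(y|z')\big)_+d\mu,\ \int\big(f_0(y|z')-f_0(y|z)\big)_+d\mu\Big\}.$$
This is the lower bound on $\mathbb P(D_z=1,D_{z'}=0)$ in Proposition 1 of KWC, who credit it to Richardson and Robins (2010) and Noack (2021). Two arms *conflict* if $\ell(z,z')>0$ and $\ell(z',z)>0$, so that monotonicity is refuted in both directions.

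For an ordered list of arms $\sigma=(z_1,\dots,z_n)$, put
$$L(\sigma)=\sum_{i<n}\ell(z_i,z_{i+1})+p(z_n),$$
$$g_\sigma(y)=\sum_{i<n}\big(f_1(y|z_i)-f_1(y|z_{i+1})\big)_++f_1(y|z_n).$$
Thus $L(\sigma)$ is the length of a tour from a depot, where leaving the depot is free and returning from $z$ costs $p(z)$.

**Theorem 2 (Tour inequality).**

(a) *Under $H_2$, every set of pairwise conflicting arms has an ordering $\sigma$ such that*
$$L(\sigma)\le1\qquad\text{and}\qquad \mathbb P(Y_1\in B)\ge\int_Bg_\sigma\,d\mu\ \text{ for all Borel }B. \tag{1}$$

(b) *Suppose all arms conflict pairwise and $Y=0$ whenever $D=0$. Then $H_2$ is data-consistent if and only if $\min_\sigma L(\sigma)\le1$, where $\sigma$ ranges over orderings of $\mathcal Z$. The identified set for $\mathbb E[Y_1]$ is*
$$\bigcup_{\sigma:\,L(\sigma)\le1}\Big[\int yg_\sigma\,d\mu,\ \int yg_\sigma\,d\mu+1-L(\sigma)\Big].$$

*Proof.* See Appendix B. ∎

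Conflicting arms can be lined up so that one threshold rises while the other falls. Along that line, nobody leaves treatment twice. The defiers at different steps are therefore different people, and their shares add up. The outcome restriction in (b) holds, for instance, when $D$ is pretrial release and $Y$ is pretrial misconduct.

The same accounting yields identification. If the shortest tour has length one, everybody must be treated in some arm.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$, there are data with $Y\in\{0,1\}$ and $p(z)\le\varepsilon$ in every arm such that*
$$\Theta_I(H_2)=\{0\},\qquad\Theta_I(A_2)\supseteq[-\tfrac12+\varepsilon,\tfrac12-\varepsilon].$$

*Proof.* See Appendix B. ∎

Under monotonicity, by contrast, point identification of $\theta$ requires an arm in which everybody is treated.

### 4.1 Numerical illustration

Table 1 describes a binary outcome, a control arm, and four arms with equal take-up. All masses in this subsection are in units of $1/18$.

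**Table 1.** Values of $18\,f_d(y\mid z)$.

| Arm | $D=0,Y=0$ | $D=0,Y=1$ | $D=1,Y=0$ | $D=1,Y=1$ |
|---|---|---|---|---|
| control | 10 | 8 | 0 | 0 |
| 1 | 7 | 3 | 8 | 0 |
| 2 | 4 | 6 | 5 | 3 |
| 3 | 7 | 3 | 2 | 6 |
| 4 | 10 | 0 | 5 | 3 |

These data are generated by the following population:

- four groups of mass 3 in cells $(0,0),(0,1),(1,1),(1,0)$, treated in arms $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ respectively;
- mass 2 in cell $(1,0)$, treated in arms 1–4;
- never-takers of mass 4, with $Y_0=0$ and arbitrary $Y_1$.

The control arm gives $18\,\mathbb E[Y_0]=8$. Arms 3 and 1 give $6\le18\,\mathbb E[Y_1]\le10$, and varying the never-takers' $Y_1$ attains this range. Hence $\Theta_I(A_2)=[-\frac19,\frac19]$.

Now impose $H_2$. The distance $\ell$ is 3 between neighbors on the cycle 1–2–3–4–1 and 6 between opposite arms. Since take-up is 8, only orderings that follow the cycle satisfy (1). For these, $(g_\sigma(0),g_\sigma(1))$ equals $(11,6)$ if arm 1 is an endpoint, and $(8,9)$ otherwise. This proves the inclusion $\subseteq$ in
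$$\Theta_I(H_2)=\big[-\tfrac19,-\tfrac1{18}\big]\cup\big[\tfrac1{18},\tfrac19\big]. \tag{2}$$

To attain the left interval, give mass 3 of the never-takers $Y_1=0$, and treat them in arm 1 in place of group $(0,0)$. Everyone's treated arms are then consecutive in the order $(2,3,4,1)$. By Lemma 2 in Appendix B, this is a double hurdle model. For the right interval, give them $Y_1=1$, treat them in arm 2 in place of group $(0,1)$, and use the order $(3,4,1,2)$. In each case the remaining unit of never-takers sweeps out the interval.

The double hurdle thus implies that the ATE is nonzero while leaving its sign undetermined.

## 5 Identification under any number of hurdles

For the complexity statements, $k$ and a finite $\mathcal Y$ are fixed, and the input is the table of rational numbers $f_d(y\mid z)$. The number of arms varies throughout this section.

**Theorem 3 (Dichotomy).**

(i) *Suppose $k=1$ or $k\ge m^2$. For every $P$, the set $\Theta_I(H_k)$ is either empty or equal to the interval $\Theta_I(A_2)$. For finite $m$, data-consistency of $H_k$ can be decided in polynomial time.*

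(ii) *Suppose $2\le k<m^2$. Then:*

- (a) *for some $P$ and $\kappa>0$, $\Theta_I(A_2)=[-\kappa,\kappa]$ and $\Theta_I(H_k)=\{\kappa\}$;*
- (b) *for some $P$, $\Theta_I(H_k)$ contains positive and negative values but not zero;*
- (c) *for finite $m$, deciding whether $H_k$ is data-consistent is NP-complete.*

*Proof.* See Appendix C. ∎

For a binary outcome, checking one hurdle is easy, checking two or three is NP-complete, and checking four is easy again.

The case $k=1$ is known. Balke and Pearl (1997) and Heckman and Vytlacil (2001) show that unrefuted monotonicity does not narrow the ATE bounds. The closest work to Theorem 3 is Bai, Huang, Moon, Shaikh, and Vytlacil (2024). They extend that conclusion to all selection restrictions that imply a generalized monotonicity condition. They also give examples outside their class that have identifying power, such as ruling out always-takers and never-takers. Hurdle models with $k\ge2$ lie outside their class and allow both of those types. Theorem 3 determines exactly which of them have identifying power.

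Part (ii)(c) differs from the classical results on Ferrers dimension. For an observed relation, dimension two is recognizable in polynomial time (Cogis, 1982), and every fixed dimension from three upward is NP-complete (Yannakakis, 1982). With instrumental variable data, hardness starts at two and stops at $m^2$.

*Remark 1.* Kamat, Norris, and Pecenco (2026) express the identified set as a union of intervals computed by linear programming, and parametrize the selection model to make the union manageable. Parts (ii)(b) and (ii)(c) show that, without a restriction of that kind, the union need not be an interval and is NP-hard even to test for nonemptiness.

## 6 Misspecification robust bounds

KWC use the misspecification robust bound of Li, Kédagni, and Mourifié (2024), which is the union of the identified sets of all minimum data-consistent relaxations. We maintain RA and ER. The menu $\{A_1,H_k,A_2\}$ is then nested, so its bound $\Theta^*_k$ is the identified set of its strongest data-consistent member.

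**Corollary 2.** *The bound $\Theta_k^*$ contains the true ATE in every design and population satisfying RA and ER if and only if $k=1$ or $k\ge m^2$. For every other $k$, it can be a single positive number when the true ATE is negative.*

*Proof.* In case (i) of Theorem 3, $\Theta^*_k=\Theta_I(A_2)$. Otherwise, take the data in (ii)(a), generated by a population with $\theta=-\kappa$. Since $\Theta_I(A_1)\subseteq\{\kappa\}\neq\Theta_I(A_2)$, part (i) shows that $A_1$ is refuted. Hence $\Theta^*_k=\{\kappa\}$. ∎

Adding a hurdle is a smaller departure from monotonicity than dropping it, so it may look like the natural repair. Corollary 2 shows that it loses a guarantee that the menu $\{A_1,A_2\}$ has. An intermediate number of hurdles needs a justification beyond its not being refuted.

## 7 Conclusion

Hurdle models connect monotonicity to unrestricted selection in exactly $\min\{K,m^2\}$ levels. The two ends give the same ATE bounds whenever both fit the data, and both are easy to check. Each level between $1$ and $m^2$ can narrow or disconnect the identified set and is NP-complete to check.

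These results concern population distributions, and Theorem 3(ii) is a worst-case statement. We have not addressed sampling uncertainty or violations of exclusion. A test of the tour inequality in judge data would be a natural next step.

## Appendix A. Proofs of Theorem 1 and Proposition 1

In every construction, $Z$ is drawn independently of the latent population. Rows of a table of cells are indexed by $Y_0$ and columns by $Y_1$.

### A.1 Proof of Theorem 1(a)

For $K$ hurdles, index the hurdles by arms. Let $F_j(z)=U_z$ if $j=z$, and $F_j(z)=\emptyset$ otherwise.

For $m^2$ hurdles, keep the law of $(Y_0,Y_1)$ and draw an independent $W$, uniform on $(0,1)$. For each cell of positive probability, let
$$F_c(z)=E_c\cap\{W<\mathbb P(D_z=0\mid E_c)\}.$$
These events are nested in $z$. The treatments they define have the original conditional probabilities given $(Y_0,Y_1)$. Lemma 1(a) completes both cases. ∎

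### A.2 Proof of Proposition 1

Let $C$ consist of the $2m-1$ cells with $c_0=0$ or $c_1=0$. Every row and column meets $C$. We can therefore choose positive tables $x^\circ,u^\circ$ on $C$ such that the column sums of $x^\circ$ give the treated part of the given distribution, and the row sums of $u^\circ$ give its untreated part. Set $\pi=x^\circ+u^\circ$, and consider the affine map
$$x\in\prod_{c\in C}(0,\pi_c)\ \longmapsto\ (\text{column sums of }x,\ \text{row sums of }\pi-x).$$
It is injective. Indeed, column $y\ne0$ determines $x_{(0,y)}$, row $y\neq0$ determines $x_{(y,0)}$, and column $0$ then determines $x_{(0,0)}$. The simplex of distributions of $(Y,D)$ has dimension $2m-1$, so the image $\mathcal N$ is an open neighborhood of the given distribution.

If all $P_z\in\mathcal N$, then $P$ is generated with $(Y_0,Y_1)\sim\pi$, taking the preimage of $P_z$ as the treated masses in arm $z$. The construction in A.1 uses $2m-1$ hurdles.

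For the lower bound, assume $H_k$ and let $q_j(z)=\mathbb P(F_j(z))$. Nestedness gives
$$\|P_z-P_{z'}\|_{TV}\le\mathbb P(D_z\ne D_{z'})\le\sum_{j\le k}|q_j(z)-q_j(z')|.$$
Partitioning $[0,1]^k$ into cubes shows that at most $\lceil k/\varepsilon\rceil^k$ arms are pairwise more than $\varepsilon$ apart. A sequence that is dense in an open subset of the simplex has at least $b\,\varepsilon^{-(2m-1)}$ such terms, for some $b>0$ and all small $\varepsilon$. Finitely many of its terms therefore refute $H_{2m-2}$. ∎

### A.3 Proof of Theorem 1(b)

Choose $k+1\le m^2$ cells, not all in one column, and give them equal mass. For each chosen cell $c$, let arm $z_c$ treat everybody except cell $c$. Any remaining arms duplicate one of these.

Consider any model satisfying $A_2$ that generates these data. Let $n_y$ be the number of chosen cells in column $y$. An arm $z_c$ with $c_1\ne y$ shows that $\mathbb P(Y_1=y)\ge n_y/(k+1)$. These bounds sum to one, so they are equalities.

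Subtracting the treated distribution in arm $z_c$ shows that $Y_1=c_1$ on $U_{z_c}$. The data show directly that $Y_0=c_0$ there. The $k+1$ sets $U_{z_c}$ are thus disjoint and non-null. By Lemma 1(b), $H_k$ fails.

For finite $m$, Lemma 1(a) shows that the data consistent with $H_k$ form a finite union of polytopes, which is closed. The data consistent with $A_2$ form a polytope with nonempty interior, by Proposition 1. That polytope is the closure of its interior, so the difference of the two sets contains a nonempty open set. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Order the arms as $z_1,\dots,z_n$.*

(a) *If each individual's treated arms are consecutive (possibly none), then Assumption 3 holds with $k=2$. It still holds after a control arm is added.*

(b) *Let $x_1,\dots,x_n\ge0$ be densities of finite measures on cells. There is a population as in (a) whose treated density in arm $z_i$ is $x_i$, and whose total density is*
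$$x_n+\sum_{i<n}(x_i-x_{i+1})_+=\tfrac12\Big(x_1+x_n+\sum_{i<n}|x_i-x_{i+1}|\Big). \tag{3}$$

*Proof.* (a) Let $Q(z_i)=(i+1,1-i)$, and let $Q=(0,0)$ in the control arm. Give $V=(s,-t)$ to those treated in $z_s,\dots,z_t$, and $V=(n+1,0)$ to never-takers.

(b) For each cell $c$ and level $\lambda>0$, split $\{i:x_i(c)>\lambda\}$ into maximal runs of consecutive indices. For each run, add weight $d\lambda$ of individuals in cell $c$ who are treated exactly on that run. The treated density at $i$ is $\int_0^\infty1\{x_i(c)>\lambda\}d\lambda=x_i(c)$. A run ends at $i<n$ exactly when $x_{i+1}(c)\le\lambda<x_i(c)$, and at $n$ exactly when $\lambda<x_n(c)$. Counting runs by their ends gives (3). ∎

### B.1 Proof of Theorem 2

(a) If $Q(z)\le Q(z')$ in both coordinates, then $D_z\le D_{z'}$ and $\ell(z,z')=0$. Pairwise conflicting arms can therefore be ordered with $Q_1$ strictly increasing and $Q_2$ strictly decreasing. Each individual's treated arms are then consecutive. Hence the events
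$$\{D_{z_i}=1,D_{z_{i+1}}=0\}\ \ (i<n),\qquad\{D_{z_n}=1\}$$
are disjoint. For any Borel set $B'$,
$$\mathbb P(Y_1\in B',D_z=1,D_{z'}=0)\ge\int_{B'}\big(f_1(y|z)-f_1(y|z')\big)d\mu .$$
The same holds for $Y_0$ with integrand $f_0(y|z')-f_0(y|z)$. Restricting to the points where the integrand is positive, and summing over the disjoint events, gives both parts of (1).

(b) The second term in $\ell(z,z')$ now equals $(p(z)-p(z'))_+$, which is at most the first. Hence $\int g_\sigma d\mu=L(\sigma)$, and necessity follows from (a).

Conversely, suppose $L(\sigma)\le1$. Apply Lemma 2 with $Y_0=0$ and $x_i=f_1(\cdot|z_i)$. Add never-takers of mass $1-L(\sigma)$ with $Y_0=0$ and any distribution of $Y_1$. This generates $P$ and attains the stated interval. ∎

### B.2 Grid designs

Let $G\subset\mathbb Z^2$ have $n\ge2$ points, and join points at distance one. Suppose that
$$|a|+|b|\le(n-1)/2\quad\text{for all }(a,b)\in G. \tag{4}$$
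Let $N$ be the largest absolute value of a coordinate, and let $\eta=1/(4N+n-1)$. The data $P^G$ have a control arm with $f_0(0)=f_0(1)=1/2$, and one arm for each $(a,b)\in G$, with
$$f_1(1|a,b)=\eta(2N+a+b),\qquad f_1(0|a,b)=\eta(2N-a-b),$$
$$f_0(1|a,b)=\eta\big(\tfrac{n-1}2+a-b\big),\qquad f_0(0|a,b)=\eta\big(\tfrac{n-1}2-a+b\big).$$

**Lemma 3.** *If $P^G$ is consistent with $H_2$, then $G$ has a Hamiltonian path. If $G$ has a Hamiltonian path with endpoints $s$ and $-s$, then $P^G$ is consistent with $H_2$. If, in addition, all Hamiltonian paths have these endpoints, then $\Theta_I(H_2)=\{0\}$.*

*Proof.* Each grid arm has $p=4N\eta$. Between two grid arms,
$$\ell=\eta\max\{|\Delta a+\Delta b|,|\Delta a-\Delta b|\}=\eta(|\Delta a|+|\Delta b|).$$
The grid arms thus conflict pairwise. Since $1-p=(n-1)\eta$, we have $L(\sigma)\le1$ exactly when $\sigma$ is a Hamiltonian path. Theorem 2(a) gives the first claim.

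Given a path from $s$ to $-s$, apply Lemma 2 with treated masses
$$x_{(0,1)}=\eta(N+a),\quad x_{(1,0)}=\eta(N-a),\quad x_{(1,1)}=\eta(N+b),\quad x_{(0,0)}=\eta(N-b). \tag{5}$$
Let the path have $n_h$ horizontal and $n_v$ vertical steps. By (3), cells $(0,1)$ and $(1,0)$ each have mass $\eta(N+n_h/2)$. The other two each have mass $\eta(N+n_v/2)$. The total is one, and $\mathbb P(Y_0=1)=1/2$. Subtracting the treated masses gives the stated $f_0$, so this population generates $P^G$.

Along any such path, each $f_1(y|\cdot)$ changes by $\pm\eta$ at every step. By (3), $g_\sigma(0)=g_\sigma(1)=1/2$. If every Hamiltonian path has these endpoints, (1) forces $\mathbb E[Y_1]=1/2$. The control arm gives $\mathbb E[Y_0]=1/2$. ∎

### B.3 Proof of Corollary 1

For $N\ge2$, take
$$G=\{1-N,\dots,N-1\}^2\cup\{\pm(N,N-1)\}.$$
Then $n=(2N-1)^2+2$, and (4) holds. The two added points have degree one, and traversing the square row by row joins them by a Hamiltonian path. Lemma 3 gives $\Theta_I(H_2)=\{0\}$. For large $N$, we have $p=4N\eta\le\varepsilon$.

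Under $A_2$, put mass $p/2$ in each of the four cells and treat the amounts in (5). Let the remaining mass $1-2p$ be never-takers, half with $Y_0=0$ and half with $Y_0=1$. This generates $P^G$. Varying their $Y_1$ yields every value of $\mathbb E[Y_1]$ in $[p,1-p]$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Part (i)

The latent laws that generate $P$ under $A_2$ form a convex set, so $\Theta_I(A_2)$ is an interval.

For $k\ge m^2$, apply Theorem 1(a). Data-consistency is then a linear feasibility problem in $m^2(K+1)$ variables. It asks for tables $0\le u(z)\le\pi$ such that $u(z)$ has row sums $f_0(\cdot|z)$ and $\pi-u(z)$ has column sums $f_1(\cdot|z)$.

For $k=1$, the sets $U_z$ are ordered by $p(z)$. This determines $Q_1$ in Lemma 1(a), and one linear program decides data-consistency.

Suppose $H_1$ is data-consistent. Let $z^+$ maximize $p$, and let $z^-$ minimize it. Members of $U_{z^+}$ are never treated, and those outside $U_{z^-}$ are always treated. Their unobserved outcomes can be changed freely. So $\Theta_I(H_1)$ contains
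$$\mathbb E[YD|Z=z^+]-\mathbb E[Y(1-D)|Z=z^-]+[-p(z^-),\,1-p(z^+)].$$
This interval contains $\Theta_I(A_2)$ because outcomes lie in $[0,1]$. ∎

### C.2 Parts (ii)(a) and (ii)(b)

Let $J=\{1\}$ for (a). For (b), the case $k=2$ is (2), so assume $k\ge3$ and let $J=\{0,1\}$.

**The data.** Choose a set $C$ of $k+1$ cells that contains $(0,0)$, $(0,1)$, and $(1,1-j)$ for each $j\in J$. The reference population, before normalization, consists of:

- a group of mass $w_c$ in each $c\in C$, where $w_c=k-1$ if $c\in\{0\}\times J$, and $w_c=k$ otherwise;
- a balancing group in cell $(0,1)$ or $(1,0)$, with mass chosen so that $Y_1-Y_0$ integrates to $-1/2$ over this group and the preceding ones;
- never-takers of mass 1 with $Y_0=0$.

Let $S$ be the total mass, and write $|E|=S\,\mathbb P(E)$. There is a control arm. For each $c\in C$, there is an arm that treats everybody except group $c$ and the never-takers. Denote its untreated set by $U_c$.

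Take any model satisfying $A_2$ that generates these data. Let $\nu$ be $S$ times its law of $Y_1$, minus the measure of $Y_1$ in the reference groups other than the never-takers. On $U_c$, the measures of $Y_0$ and $Y_1$ are respectively
$$w_c\delta_{c_0}+\delta_0\qquad\text{and}\qquad w_c\delta_{c_1}+\nu, \tag{6}$$
where $\delta_y$ is a unit mass at $y$. Taking $c=(0,0)$ and $c=(0,1)$ shows that $\nu\ge0$, so $\nu$ is a probability measure. The control arm fixes $\mathbb E[Y_0]$, and therefore
$$\theta=\Big(\int y\,d\nu-\tfrac12\Big)\Big/S .$$
The reference population attains every $\nu$. Thus $\Theta_I(A_2)=[-\kappa,\kappa]$ with $\kappa=1/(2S)$. It remains to show that $H_k$ permits exactly $\nu=\delta_j$ for $j\in J$.

**Necessity.** By Lemma 1(b), some $c\in C$ satisfies
$$|E_c\cap U_c|\le\sum_{c'\in C\setminus\{c\}}|E_c\cap U_{c'}|. \tag{7}$$
Let $v=\nu(\{c_1\})\le1$. By (6), a term on the right is at most $v$ if $c'_1\ne c_1$, and at most $1\{c_0=0\}$ if $c_0'\ne c_0$. In particular, each of the $k$ terms is at most one.

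Suppose $c_0\neq0$. The left side of (7) is at least $w_c+v-1\ge k-1$. The terms for $(0,0)$ and $(0,1)$ vanish, so the right side is at most $k-2$. This is a contradiction.

Hence $c_0=0$, and the left side equals $w_c+v$. At least one $c'$ lies in a different column, so $w_c+v\le v+k-1$. This forces $w_c=k-1$ and $c_1\in J$.

Both $(0,1-c_1)$ and $(1,1-c_1)$ then belong to $C$. So (7) gives $k-1+v\le2v+k-2$, that is, $v=1$.

**Sufficiency.** Fix $j\in J$ and $c=(0,j)$. Give the never-takers $Y_1=j$ and pool them with group $c$. The pool has mass $k$. Split it into unit pieces $B_{c'}$, one for each $c'\in C\setminus\{c\}$.

Let hurdle $c'$ be failed by $B_{c'}$ in arm $c$, by $B_{c'}$ and group $c'$ in arm $c'$, by everybody in the control arm, and by nobody elsewhere. These $k$ families are nested and reproduce the data. ∎

### C.3 Part (ii)(c): membership in NP and the case $k=2$

Guess the integer thresholds of Lemma 1(a). Given them, data-consistency is a linear feasibility problem in the $m^2(K+1)^k$ probabilities of $(Y_0,Y_1,V)$. The problem is therefore in NP.

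In both reductions below, an instance found infeasible during preprocessing is mapped to the data in A.3.

It is NP-complete to decide whether a finite set $G_0\subset\mathbb Z^2$, with edges between points at distance one, has a Hamiltonian cycle (Itai, Papadimitriou, and Szwarcfiter, 1982). Translate $G_0$ so that the leftmost point of its top row is $(0,-2)$. This point has at most two neighbors, so every Hamiltonian cycle uses its edge to $(1,-2)$. We may assume that $(1,-2)\in G_0$ and $|G_0|\ge4$.

Form $G$ by adding the five points
$$(-1,-1),\quad(0,-1),\quad(1,-1),\quad(1,0),\quad(1,1).$$
The points $\pm s$, with $s=(1,1)$, have degree one. Up to reversal, a Hamiltonian path of $G$ must begin $(-1,-1),(0,-1),(0,-2)$ and end $(1,-2),(1,-1),(1,0),(1,1)$. Such a path exists exactly when $G_0$ has a Hamiltonian cycle.

If the path exists, every $g\in G$ satisfies $2\|g\|_1\le\|g-s\|_1+\|g+s\|_1\le n-1$. We may thus assume (4). By Lemma 3, $P^G$ is consistent with $H_2$ exactly when $G_0$ has a Hamiltonian cycle. ∎

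### C.4 Part (ii)(c): the case $3\le k<m^2$

We reduce from the traveling salesman problem on a line with time windows and zero processing times, which is NP-complete (Tsitsiklis, 1992). Its input consists of integers $x_i$ and $0\le r_i\le d_i$. It asks for a 1-Lipschitz function $\xi$ with $\xi(0)=0$ that, for each $i$, equals $x_i$ at some time in $[r_i,d_i]$.

Raising $r_i$ to $\max\{r_i,|x_i|\}$ changes nothing. After doing so, shift time by $3$ and space by $-1$. The initial condition becomes $\xi(3)=-1$, and $d_i\ge r_i\ge\max\{3,|x_i|\}$. Put $T=1+\max_i d_i$ and $M=2T+2$.

**The data.** The reference population has unnormalized mass $T$ in each of the cells $(0,0)$ and $(1,1)$, and mass $M$ in each of $(0,1)$ and $(1,0)$. It also has mass 1 in each of $k-3\le m^2-4$ *spare* cells. For each spare cell, a spare arm leaves exactly that cell untreated.

All other arms treat the spare cells fully. We describe them by their untreated masses $(u_{00},u_{11},u_{01},u_{10})$. There is an arm $(0,0,0,0)$, and there are six arms
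$$z_\alpha=(T,0,0,0),\qquad z_\beta=(0,T,0,0),\qquad z_\gamma=(0,0,2,0),$$
$$z_\alpha'=(T,0,M,0),\qquad z'_\beta=(0,T,0,M),\qquad z'_\gamma=(0,0,2,4).$$
Each $i$ contributes two more arms, $z_i^+$ and $z_i^-$, with tables
$$u_i^+(t)=(T+r_i-t,\ d_i-t,\ t+x_i,\ t-x_i),$$
$$u_i^-(t)=(d_i-t,\ T+r_i-t,\ t+x_i,\ t-x_i).$$
These tables lie between zero and the cell masses exactly when $t\in[r_i,d_i]$. Their row and column sums do not depend on $t$, so neither do the data. The construction takes polynomial time.

**A feasible route gives $k$ hurdles.** Extend $\xi$ by $\xi(t)=t$ on $[0,1]$ and $\xi(t)=2-t$ on $[1,3]$. Order the individuals within each cell. Give each spare cell its own hurdle, and use three further nested families:

- initial segments of cell $(0,0)$ followed by cell $(0,1)$;
- initial segments of cell $(1,1)$ followed by cell $(1,0)$;
- for $0\le t\le T$, the first $t+\xi(t)$ units of cell $(0,1)$ together with the first $t-\xi(t)$ units of cell $(1,0)$.

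The last family is nested because $\xi$ is 1-Lipschitz. The first two produce $z_\alpha,z_\alpha',z_\beta,z_\beta'$. The third produces $z_\gamma$ at $t=1$ and $z_\gamma'$ at $t=3$.

For $z_i^\pm$, use the third family at a time $t\in[r_i,d_i]$ with $\xi(t)=x_i$. The first two families then supply $u_{00}$ and $u_{11}$.

**A model with $k$ hurdles gives a feasible route.** Take any such model that generates the data.

*Step 1: the tables.* The arm that treats everybody reveals the law of $Y_1$. The data therefore reveal the row and column sums of every untreated table.

In the spare arms and in $z_\alpha,z_\beta,z_\gamma,z_\alpha',z_\beta'$, the untreated occupy a single row, so these tables equal their reference values. The tables of $z_\alpha'$, $z_\beta'$, and the spare arms occupy distinct cells and exhaust the total mass. Hence all cell masses equal their reference values.

Every other table is supported on $\{0,1\}^2$ and is determined up to a multiple of $(-1,-1,1,1)$. The table at $z_\gamma'$ is thus $(s,s,2-s,4-s)$ for some $s\in[0,2]$. The table at $z_i^\pm$ is $u_i^\pm(t_i^\pm)$ for some $t_i^\pm\in[r_i,d_i]$.

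*Step 2: the hurdles.* Call hurdle $j$ *active* at $z$ if $F_j(z)$ is non-null. By nestedness, no hurdle is active at two arms with disjoint untreated sets.

The spare arms together with $z_\alpha,z_\beta,z_\gamma$ are $k$ arms with disjoint non-null untreated sets. Each therefore has exactly one active hurdle, and these account for all $k$ hurdles. Name the last three $\alpha,\beta,\gamma$. Only they can be active outside the spare arms, and $F_\alpha(z_\alpha)=E_{00}$ and $F_\beta(z_\beta)=E_{11}$.

If $F_j(z)$ has less mass than $F_j(z')$ in some cell, nestedness gives $F_j(z)\subseteq F_j(z')$. In particular, at any arm $z$,
$$u_{00}<T\ \Rightarrow\ F_\alpha(z)\subseteq E_{00},\qquad u_{11}<T\ \Rightarrow\ F_\beta(z)\subseteq E_{11}. \tag{8}$$

By (8), $F_\gamma(z'_\gamma)$ has masses $(2-s,4-s)$ in $(E_{01},E_{10})$. It meets $E_{10}$, so it contains $F_\gamma(z_\gamma)$. This forces $s=0$.

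At $z_\alpha'$, hurdle $\beta$ is inactive. The set $F_\gamma(z'_\alpha)$ misses $E_{10}$, so it lies in $F_\gamma(z_\gamma')$ and has mass at most 2 in $E_{01}$. Hence $F_\alpha(z'_\alpha)$ has mass at least $M-2=2T$ in $E_{01}$. At $z'_\beta$, only $\beta$ is active, so $F_\beta(z_\beta')=E_{11}\cup E_{10}$.

At $z_i^\pm$, both $u_{01}$ and $u_{10}$ are at most $2d_i<2T$. It follows that
$$F_\alpha(z_i^\pm)\subseteq E_{00}\cup E_{01},\qquad F_\beta(z_i^\pm)\subseteq E_{11}\cup E_{10}. \tag{9}$$

*Step 3: the route.* The masses of the sets $F_\gamma(z)$ in $(E_{01},E_{10})$ form a chain in the coordinatewise order. This chain contains $(0,0)$ and $(2,4)$. Add $(M,M)$, join consecutive points by segments, and parametrize the resulting curve as
$$(t+\xi(t),\ t-\xi(t)),\qquad0\le t\le M .$$
Both coordinates are nondecreasing, so $\xi$ is 1-Lipschitz. Also $\xi(3)=-1$.

At $z_i^+$ we have $u_{11}<T$. By (8) and (9), only hurdle $\gamma$ is failed by members of $E_{10}$. Thus $F_\gamma(z_i^+)$ has mass exactly $t_i^+-x_i$ in $E_{10}$, and at most $t_i^++x_i$ in $E_{01}$. Its parameter $\tau$ on the curve satisfies $\tau\le t_i^+$, so
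$$t_i^+-\xi(t_i^+)\ \ge\ \tau-\xi(\tau)\ =\ t_i^+-x_i .$$
That is, $\xi(t_i^+)\le x_i$.

At $z_i^-$ we have $u_{00}<T$, so only hurdle $\gamma$ is failed by members of $E_{01}$. The same argument, with the two coordinates exchanged, gives $\xi(t_i^-)\ge x_i$.

By continuity, $\xi$ equals $x_i$ at some time between $t_i^+$ and $t_i^-$, and that time lies in $[r_i,d_i]$. The route is feasible. ∎
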